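\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thmonep}{Theorem 1$'$}
\newtheorem*{thmtwop}{Theorem 2$'$}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{How Much Heterogeneity Does\\ Stable Miscoordination Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In two-action coordination games, agents who best respond to random samples can settle into stable miscoordination, but only if their sample sizes differ. We determine by how much they must differ. Fix the sample sizes present in each of two populations, each of which has some agents who sample more than once. Stable miscoordination occurs for some payoffs and some shares of these sizes if and only if, in one of the populations, the largest sample is more than twice the smallest. The instability half of this result extends to all finite supermodular games whose payoffs are concave in the player's own action. For two-action games we also give sharp conditions on how small the small samples must be. The main tool is a variance inequality for the sign of a sum with a random number of terms.
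\end{abstract}

\section{Introduction}

Under most learning dynamics, a population that plays a two-action coordination game ends up in one of its pure equilibria. Arigapudi, Heller, and Schreiber (2025, henceforth AHS) found an exception. When agents best respond to random samples, a state in which both actions are played can be asymptotically stable. They show that this cannot happen when the members of each population share one sample size, and that it often happens when small samples are mixed with sufficiently large ones.

These results describe the two ends of a range. No real population has exactly one sample size, so it matters whether the first result survives a little heterogeneity, or even a lot. We therefore ask how different the sample sizes must be. The answer is that they must differ by more than a factor of two.

\paragraph{Highlights of the Model}
We use the model of AHS. Agents in a continuum population are gradually replaced. A newcomer draws a sample size $k$ from a finitely supported distribution, observes $k$ random opponents, and best responds to what she sees. All agents break ties in the same way. We call a set of sample sizes \emph{narrow} if its largest element is at most twice its smallest, and \emph{wide} otherwise. In this introduction we exclude populations in which everyone samples only once.

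\paragraph{Main Results}
Theorems 1 and 1$'$ characterize the sets of sample sizes that are compatible with stable miscoordination in two-action games. If the sample sizes in each population are narrow, then for all payoffs and all shares of these sizes, play converges to a pure equilibrium from almost every initial state. If one of two populations is wide, then some payoffs and shares make an interior state asymptotically stable. The same criterion applies to a single population once agents with sample size 1 are disregarded. Thus no mixture of the sizes $50,\dots,100$ sustains miscoordination in any such game, whereas a mixture of 50 and 101 can.

To see where the factor two comes from, suppose that action $a$ is rare and that one sighting of it converts an agent with sample size $k$. Her response is concave in the frequency of $a$, which is a stabilizing force. An agent whose sample is at most twice as large is then converted by two sightings. If she needs both, her response has a convex quadratic term that works against this force. Beyond twice the size she may need three sightings, and the quadratic term disappears. This local reasoning yields the examples. The harder task is to show that narrow populations have no stable interior state anywhere.

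Our next results ask how small the small samples must be. For each symmetric game, Theorem 2 lists exactly the sample sizes that can sustain miscoordination when mixed with large samples. The list need not be an interval: when one equilibrium pays four times as much as the other, it is $\{2,3,4,5,10\}$. For general two-action games, Theorem 2$'$ shows that no amount of heterogeneity sustains miscoordination if every sample has size at least $\lambda^*(1+r)$. Here $r\geq1$ is the ratio of the player's two equilibrium payoffs, and the constant $\lambda^*\approx2.27$ is optimal.

\paragraph{Extensions and Insights}
The factor two is not special to binomial distributions. Proposition \ref{prop:main} shows that the Efron--Stein variance bound for the sign of a sum of i.i.d.\ terms remains valid when the number of terms is random, with no extra term for this randomness, provided that the number varies by at most a factor of two. From this we deduce Theorem \ref{thm:many}: narrow sample sizes make every non-pure stationary state unstable in finite supermodular games with concave payoffs. This class includes minimum-effort games with any numbers of players and effort levels.

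\paragraph{Structure}
Sections \ref{sec:sym} and \ref{sec:gen} treat symmetric and general games. Section \ref{sec:disc} discusses the scope of the results, Section \ref{sec:lit} relates them to earlier work, and Section \ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Symmetric Coordination Games}\label{sec:sym}

\subsection{Model}
Each player chooses $a$ or $b$. She earns $u>0$ if both players choose $a$, earns 1 if both choose $b$, and earns 0 otherwise. In the mixed equilibrium, $a$ has probability $q=1/(1+u)$.

The \emph{state} $p\in[0,1]$ is the share of agents who play $a$. An \emph{environment} consists of $u$ and a finitely supported distribution $\theta$ of sample sizes. We write $\theta\equiv k$ if everyone has sample size $k$. As in AHS, ties are broken in favor of $a$. Let $X(k,p)$ be binomial with parameters $k$ and $p$. An agent with sample size $k$ chooses $a$ with probability
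\[
F_k(p)=\Pr\big(X(k,p)\geq m_k\big),\qquad m_k=\lceil kq\rceil,
\]
and the \emph{sampling dynamics} are
\[
\dot p=w(p)-p,\qquad w=\sum_k\theta(k)F_k .
\]
Asymptotic stability has its usual meaning, and \emph{unstable} means not Lyapunov stable.

\begin{defn}
An environment \emph{sustains miscoordination} if it has an asymptotically stable interior state. It \emph{coordinates} if it has at most one interior stationary state, any such state is unstable, and almost every initial state converges to a pure equilibrium.
\end{defn}

\begin{defn}
A nonempty finite set $S$ of sample sizes is \emph{narrow} if $\max S\leq2\min S$, and \emph{wide} otherwise. A distribution is narrow if its support is narrow.
\end{defn}

An interior stationary state is asymptotically stable if $w'<1$ there. If $w'>1$ at every interior stationary state, then the environment coordinates, because the polynomial $w(p)-p$ cannot cross zero upward at two consecutive roots.

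\subsection{A Variance Inequality}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ real random variables that take finitely many values. We interpret $\xi_t$ as the payoff advantage of one action over another against the $t$-th observation. Define
\begin{align*}
F_k&=\Pr(\xi_1+\dots+\xi_k\geq0),\\
D_k&=k\Pr(\xi_1+\dots+\xi_k\geq0>\xi_2+\dots+\xi_{k+1}).
\end{align*}
The number $D_k$ measures how sensitive the decision is to redrawing a single observation.

\begin{prop}\label{prop:main}
Let $\theta$ be narrow, and let $w=\sum_k\theta(k)F_k$. Then
\[
\sum_k\theta(k)D_k\geq w(1-w).
\]
The inequality is strict if $0<w<1$ and $\theta\not\equiv1$.
\end{prop}

\begin{proof}[Sketch of proof]
For a single sample size, the inequality $\delta_k:=D_k-F_k(1-F_k)\geq0$ is due to Efron and Stein (1981). For a mixture, the surpluses $\delta_k$ must also cover the variance of $F_k$ across sample sizes. They do so because
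\[
|F_k-F_l|\leq\sqrt{\delta_k}+\sqrt{\delta_l}\qquad\text{whenever }k\leq l\leq2k .
\]
To prove this, we place $k+l$ observations on a circle, split them into arcs of lengths $k$ and $l$, and count how often the two decisions change as the split rotates. See Appendix \ref{app:ineq}.
\end{proof}

In our game, $\xi_t$ equals $u$ with probability $p$ and $-1$ otherwise. Hence $F_k=F_k(p)$ and
\[
D_k=kp(1-p)\Pr\big(X(k-1,p)=m_k-1\big)=p(1-p)F_k'(p).
\]
For every narrow $\theta\not\equiv1$, Proposition \ref{prop:main} therefore gives
\begin{equation}\label{eq:MS}
p(1-p)\,w'(p)>w(p)\big(1-w(p)\big)\qquad\text{for all }p\in(0,1).
\end{equation}
That is, the log-odds of $a$ among newcomers respond more than one for one to its log-odds among incumbents.

\subsection{The Factor of Two}

\begin{thm}\label{thm:sym}
Let $S\neq\{1\}$ be a nonempty finite set of sample sizes.
\begin{enumerate}
\item If $S\setminus\{1\}$ is narrow, then every environment in which $\theta$ has support $S$ coordinates.
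\item If $S\setminus\{1\}$ is wide, then some environment in which $\theta$ has support $S$ sustains miscoordination.
\end{enumerate}
\end{thm}

\begin{proof}
Since $F_1(p)=p$, removing the agents with sample size 1 multiplies $w(p)-p$ by a positive constant. For Part 1 we may thus assume that $\theta$ is narrow. Then \eqref{eq:MS} gives $w'(p)>1$ at every interior stationary state. Part 2 is proved in Appendix \ref{app:wide}.
\end{proof}

\begin{example}
Let $u=1.2$. By Theorem \ref{thm:sym}, no mixture of the sample sizes 2, 3, and 4 sustains miscoordination. If a share $\alpha$ of the agents have sample size 2 and the others have sample size 5, then
\[
w(p)-p=p(1-p)\big[\alpha-(1-\alpha)(1+p-9p^2+6p^3)\big].
\]
For $\alpha=0.507$ there is an asymptotically stable state at $p\approx0.051$, in which almost 10\% of the matches miscoordinate.
\end{example}

\subsection{Which Small Samples Sustain Miscoordination?}
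We now fix the game and allow any amount of heterogeneity. For $u\geq1$, let $K(u)$ be the set of integers $k\geq2$ such that either $k\leq u+1$, or $u+1<k\leq2(u+1)$ and
\begin{equation}\label{eq:window}
\Big(1+\frac1u\Big)^k>1+\frac ku+\frac{k(k-1)}{u^2}.
\end{equation}

\begin{thm}\label{thm:list}
Fix $u\geq1$.
\begin{enumerate}
\item If $\theta\not\equiv1$ puts no weight on $K(u)$, then the environment coordinates.
\item If $k\in K(u)$, then for every sufficiently large $l$, some distribution with support $\{k,l\}$ sustains miscoordination.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
Below $q$, agents with very large samples almost never play $a$. The slope of $w$ at a stationary state is then close to the elasticity $pF_k'(p)/F_k(p)$ of the other agents' response. This elasticity falls below one somewhere in $(0,q)$ exactly when $k\in K(u)$. See Appendix \ref{app:list}.
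\end{proof}

Agents with $k\leq u+1$ are converted by one sighting of $a$, and their stabilizing role was found by AHS (Theorem 2). The remaining members of $K(u)$ need two sightings. As $u\to\infty$ with $k/u\to\lambda$, condition \eqref{eq:window} becomes $e^\lambda>1+\lambda+\lambda^2$, or $\lambda>1.793\ldots$. For large $u$, the set $K(u)$ therefore has a gap from about $u$ to about $1.79u$. The gap is already present in $K(4)=\{2,3,4,5,10\}$. In that game, every population whose sample sizes are either 9 or above 10 coordinates. Giving the agents with 9 observations a tenth one can create stable miscoordination.

\section{General Coordination Games}\label{sec:gen}

\subsection{Model}
There are now two populations, each of which samples from and plays against the other. Population $i$ has a payoff $u_i>0$ from coordinating on $a$ and a distribution $\theta_i$ of sample sizes. These determine $q_i$ and $w_i$ as before, and
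\[
\dot p_1=w_1(p_2)-p_1,\qquad\dot p_2=w_2(p_1)-p_2 .
\]
The \emph{miscoordination probability} is $p_1(1-p_2)+p_2(1-p_1)$. The stationary states are the points $(p_1,w_2(p_1))$ for which $p_1$ is a fixed point of $h=w_1\circ w_2$.

\begin{fact}\label{fact:stab}
If $h'<1$ at some interior fixed point of $h$, then the environment sustains miscoordination. If $h'>1$ at every interior fixed point, then it coordinates.
\end{fact}

Indeed, the Jacobian at a stationary state has eigenvalues $-1\pm\sqrt{h'(p_1)}$. In the second case there is at most one interior stationary state. It is a saddle, so the initial states that converge to it form a null set. All other trajectories converge to a pure equilibrium, since every trajectory converges to a stationary state (AHS, Proposition 1).

\subsection{Generalizing Theorems \ref{thm:sym} and \ref{thm:list}}

\begin{thmonep}
Let $S_1$ and $S_2$ be nonempty finite sets of sample sizes, neither equal to $\{1\}$.
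\begin{enumerate}
\item If both sets are narrow, then every environment with these supports coordinates.
\item If at least one set is wide, then some environment with these supports sustains miscoordination.
\end{enumerate}
\end{thmonep}

\begin{proof}
In Part 1, \eqref{eq:MS} implies that at any interior stationary state
\[
h'(p_1)=w_1'(p_2)\,w_2'(p_1)>\frac{p_1(1-p_1)}{p_2(1-p_2)}\cdot\frac{p_2(1-p_2)}{p_1(1-p_1)}=1,
\]
so Fact \ref{fact:stab} applies. Part 2 is proved in Appendix \ref{app:wide}.
\end{proof}

Only differences within a population matter: one population may be arbitrarily better informed than the other. In the excluded case $S_2=\{1\}$ we have $h=w_1$, so the criterion of Theorem \ref{thm:sym} applies to any $S_1\neq\{1\}$.

AHS (Theorem 3) show that no fixed lower bound on the sample sizes rules out stable miscoordination in all games. The next result determines how the bound must grow with the payoffs. Let $\lambda^*\approx2.27$ be the positive root of $\lambda^3=\lambda^2+2\lambda+2$, and let $r_i=\max(u_i,1/u_i)$.

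\begin{thmtwop}\leavevmode
\begin{enumerate}
\item If every sample size in each population $i$ is at least $\lambda^*(1+r_i)$, then the environment coordinates.
\item For every $\lambda<\lambda^*$ and $\epsilon>0$, there is an environment in which every sample size in each population $i$ is at least $\lambda(1+r_i)$, and which has an asymptotically stable interior state with miscoordination probability above $1-\epsilon$.
\end{enumerate}
\end{thmtwop}

\begin{proof}[Sketch of proof]
Under the assumption of Part 1, \eqref{eq:MS} holds with $x(1-x)$ replaced by $\min(x,1-x)$ on both sides, however wide the distribution is. Part 2 uses a battle of the sexes in which the less informed agents need three sightings of their preferred action. See Appendix \ref{app:lambda}.
\end{proof}

\subsection{More Players and More Actions}\label{sec:many}
Consider finitely many populations, where population $i$ has the actions $0,1,\dots,M_i$. An agent of population $i$ faces a fixed finite list of opponents. They are drawn independently, each from a specified population, which may be her own. Her payoff from action $a$ against the opponents' profile $\mathbf b$ is $U_i(a,\mathbf b)$. For $1\leq a\leq M_i$, let
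\[
\Delta_{ia}(\mathbf b)=U_i(a,\mathbf b)-U_i(a-1,\mathbf b).
\]
The game is \emph{supermodular} if each $\Delta_{ia}$ is nondecreasing in every coordinate of $\mathbf b$. It is \emph{concave} if $\Delta_{ia}(\mathbf b)$ is nonincreasing in $a$.

A newcomer with sample size $k$ observes $k$ independent profiles of opponents and plays the highest best response to their empirical distribution. Agents are replaced at rate one, as before. A state is \emph{pure} if each population uses a single action.

\begin{thm}\label{thm:many}
Suppose that the game is supermodular and concave, and that each $\theta_i$ is narrow with $\theta_i\not\equiv1$. Then every stationary state that is not pure is unstable.
\end{thm}

\begin{proof}[Sketch of proof]
By concavity, the decision to play at least $a$ depends on the sign of a sum of i.i.d.\ terms. Raise the log-odds of every event ``population $i$ plays at least $a$'' by the same small amount. By Proposition \ref{prop:main}, the corresponding log-odds among newcomers rise by more, so the perturbation grows. See Appendix \ref{app:many}.
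\end{proof}

The theorem covers the minimum-effort games of Van Huyck, Battalio, and Beil (1990), where $U_i(a,\mathbf b)=\min(a,b_1,\dots,b_n)-ca$. It also covers games with a quadratic loss from missing the opponents' mean or median action. Since it includes two-action coordination games, the factor two cannot be increased.

\section{Discussion}\label{sec:disc}

\subsection{Other Measures of Heterogeneity}
The threshold concerns the range of the sample sizes, and it has no analogue for their coefficient of variation. Applied to $S=\{k,2k+1\}$ with $k\geq2$, the construction in Appendix \ref{app:wide} sustains miscoordination with a share of small samples arbitrarily close to $1/k$. As $k$ grows, almost everyone has the same sample size and the coefficient of variation tends to zero. By contrast, the uniform distribution on $\{k,\dots,2k\}$ always coordinates.

\subsection{Scope of the Results}
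Theorems 1 and 1$'$ say when stable miscoordination is possible, not how common or how severe it is. The stable states constructed in their proofs lie near a pure equilibrium and may require finely chosen shares. Theorem \ref{thm:many} concerns stationary states and does not assert global convergence. It also does not cover the contracting games with three or more actions that AHS study in their online appendix, since these are not supermodular.

\section{Related Literature}\label{sec:lit}

\paragraph{Sampling Dynamics}
The dynamics go back to Sandholm (2001) and Osborne and Rubinstein (2003). Oyama, Sandholm, and Tercieux (2015) allow random sample sizes and show that enough weight on small samples selects an iterated $p$-dominant equilibrium. Osawa (2026) combines a common sample size with logit choice. Kaniovski and Young (1995) obtain convergence to pure equilibria in a related model with sufficiently large samples.

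The closest work is AHS, together with their earlier study of hawk--dove games (Arigapudi, Heller, and Schreiber, 2022). The instability theorems of AHS are the special cases of our Theorems 1 and 1$'$ in which each support is a single point. Our stable examples adapt two of their devices: a second-order expansion near a pure state, and the symmetric state of a hawk--dove game. What we add is instability under heterogeneous samples, together with examples that match the resulting bounds.

\paragraph{Variance Inequalities}
For a single sample size, \eqref{eq:MS} is the reliability inequality of Moore and Shannon (1956); see also Birnbaum, Esary, and Saunders (1961). It is a case of the inequality of Efron and Stein (1981) and Steele (1986). Such inequalities are not preserved under mixing in general, and to our knowledge Proposition \ref{prop:main} is new. Its proof borrows the idea of averaging over arcs of a circle from Katona's (1972) proof of the Erd\H{o}s--Ko--Rado theorem. It also uses the known spectrum of the Johnson graph. The last step in the proof of Theorem \ref{thm:many} is a standard comparison argument for monotone dynamics.

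\section{Conclusion}\label{sec:conc}
In two-action coordination games, the prediction that sampling agents learn to coordinate tolerates substantial heterogeneity. It can fail only if some agents observe more than twice as much as others in their own population, and only if some samples are small relative to the ratio of the equilibrium payoffs. Both requirements are sharp. The first remains necessary for a stable non-pure state in concave supermodular games. Whether it is necessary without concavity is left open.

\appendix
\section{Appendix: Formal Proofs}

\subsection{Proof of Proposition \ref{prop:main} (Variance Inequality)}\label{app:ineq}
The \emph{sign} of a finite set $I$ of indices is positive if $\sum_{t\in I}\xi_t\geq0$, and negative otherwise. A \emph{$j$-window} of a list or of a circle is a set of $j$ consecutive entries. We use two observations.
\begin{enumerate}
\item[(U)] The union of two disjoint sets of the same sign has that sign.
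\item[(C)] If a set is arranged on a circle, then for each window length some window has the sign of the whole set. This holds because the window sums add up to a positive multiple of the total.
\end{enumerate}
Recall that $\delta_j=D_j-F_j(1-F_j)$. Two $j$-sets that differ by exchanging one index have different signs with probability $2D_j/j$.

\begin{lem}\label{lem:johnson}
Let $j\geq1$.
\begin{enumerate}
\item We have $\delta_j\geq0$. The inequality is strict if $j\geq2$ and $0<\Pr(\xi_1\geq0)<1$.
\item Let $U$ and $V$ be disjoint $j$-sets, and let $H$ be a list of $n$ distinct elements of $U\cup V$, where $j\leq n\leq2j$. Let $\mathcal E$ be the event that $U$, $V$, and all $n-j+1$ of the $j$-windows of the list $H$ have the same sign, while $H$ has the opposite sign. Then $\Pr(\mathcal E)\leq2\delta_j$, with strict inequality if $\delta_j>0$.
\end{enumerate}
\end{lem}

\begin{proof}
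Draw i.i.d.\ copies $z=(z_1,\dots,z_{2j})$ of $\xi_1$, and assign them to the indices in $U\cup V$ by an independent uniform bijection. This produces the correct joint distribution. We condition on $z$.

Call a $j$-subset of $\{1,\dots,2j\}$ \emph{dissenting} if its sign, computed from $z$, differs from the sign of the whole set. Let $f$ be the indicator of the dissenting sets. Let $A$ be a uniform $j$-subset, and let $A'$ be obtained by exchanging a uniform element of $A$ with a uniform element of its complement $A^c$. Define
\[
\phi=\Pr\big(f(A)=1\mid z\big),\qquad
\hat D=j\Pr\big(f(A)=1,\ f(A')=0\mid z\big),\qquad
\hat\delta=\hat D-\phi .
\]
By (U), $A$ and $A^c$ are never both dissenting, so they have different signs with conditional probability $2\phi$. Averaging over $z$ gives $\E\phi=F_j(1-F_j)$ and $\E\hat D=D_j$. Hence $\E\hat\delta=\delta_j$.

The Johnson graph joins two $j$-subsets if they differ by one exchange, and it has degree $j^2$. Its Laplacian $L$ has eigenvalues $i(2j+1-i)$ for $i=0,\dots,j$. The eigenspace for $i=0$ consists of the constants, and the eigenspace for $i=1$ is spanned by the functions $A\mapsto\mathbf 1\{t\in A\}-\frac12$ (see Brouwer, Cohen, and Neumaier, 1989, Section 9.1). With inner products taken under the uniform distribution, $\langle f,Lf\rangle=j\hat D$.

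Write $f=\phi+f_o+f_e$, where
\[
f_o(A)=\frac{f(A)-f(A^c)}2,\qquad f_e(A)=\frac{f(A)+f(A^c)}2-\phi .
\]
Since $f(A)f(A^c)=0$, we have $\|f_o\|^2=\phi/2$ and $\|f_e\|^2=\phi/2-\phi^2$. Both functions have mean zero. The function $f_e$ is even under complementation, so it is also orthogonal to the eigenspace for $i=1$, whose elements are odd. As $L$ commutes with complementation, there is no cross term, and
\[
j\hat D\geq2j\|f_o\|^2+2(2j-1)\|f_e\|^2 .
\]
Rearranging gives
\begin{equation}\label{eq:spec}
\hat\delta\geq\frac{2j-1}{j}\,\phi(1-2\phi)\geq0 .
\end{equation}

\emph{Part 1.} Averaging \eqref{eq:spec} gives $\delta_j\geq0$. Now let $j\geq2$, and suppose that $\xi_1$ takes values $x\geq0>y$ with positive probability. Let $m\in\{1,\dots,j\}$ be the least integer with $mx+(j-m)y\geq0$. With positive probability, $z$ has $\max(m,2)$ entries equal to $x$ and all others equal to $y$. If all the $x$'s are in one half, then the two halves have different signs. If exactly one $x$ is in one of the halves, then they have the same sign. Thus $0<2\phi<1$ for this $z$, and \eqref{eq:spec} gives $\delta_j>0$.

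\emph{Part 2.} Let $\hat P=\Pr(\mathcal E\mid z)$. We claim that
\begin{equation}\label{eq:two}
\hat P\leq1-2\phi\qquad\text{and}\qquad\hat P\leq\frac{j-1}{j}\,\hat D .
\end{equation}
The first bound holds because $U$ and $V$ have the same sign on $\mathcal E$. For the second we may assume $n>j$, since $\mathcal E$ is empty if $n=j$. Close the list $H$ into a circle. On $\mathcal E$, by (U), the windows that start at positions $1,\dots,n-j+1$ are not dissenting. By (C), some window of the circle has the sign of $H$ and is therefore dissenting. So one of the other $j-1$ windows is dissenting while its predecessor is not. Each of these $j-1$ events has conditional probability $\hat D/j$, which proves \eqref{eq:two}.

Let $\kappa=2(2j-1)\phi/j$. If $\kappa>1$, then \eqref{eq:spec} and the first bound give $\hat P\leq2\hat\delta/\kappa$. If $\kappa\leq1$, then $1-2\phi\geq\frac{j-1}{2j-1}$, so \eqref{eq:spec} gives $\hat\delta\geq\frac{j-1}j\phi$. The second bound then yields
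\[
\hat P\leq\frac{j-1}j\,(\hat\delta+\phi)\leq\Big(2-\frac1j\Big)\hat\delta .
\]
In both cases $\hat P\leq2\hat\delta$, with strict inequality if $\hat\delta>0$. Averaging over $z$ completes the proof.
\end{proof}

\begin{lem}\label{lem:pair}
If $k<l\leq2k$, then $|F_k-F_l|\leq\sqrt{\delta_k}+\sqrt{\delta_l}$. The inequality is strict if $\delta_k,\delta_l>0$.
\end{lem}

\begin{proof}
\emph{Step 1: counting on a circle.} Arrange the indices $1,\dots,N$ on a circle, where $N=k+l$. Let $W_t$ be the $k$-window that starts at $t$. Its complement $W_t^c$ is an $l$-window. Let $M$ be the number of positions $t$ at which $W_t$ and $W_t^c$ have different signs. Let $2R_k$ and $2R_l$ be the numbers of sign changes of $W_t$ and of $W_t^c$ as $t$ goes once around the circle.

Call $t$ \emph{exceptional} if $W_t,\dots,W_{t+k}$ have the same sign and all $l$-windows of the circle have the opposite sign. Let $T$ be the number of exceptional positions. We claim that
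\begin{equation}\label{eq:count}
M\leq kR_k+lR_l+T .
\end{equation}
There are three cases.
\begin{itemize}
\item If $R_k,R_l\geq1$, then the right-hand side is at least $N$.
\item If $R_l=0$, then by (C) all $l$-windows have the sign of the whole circle, and $M$ counts the $k$-windows of the opposite sign. By (C) these are not all of the $k$-windows, so they form $R_k$ maximal runs. A run of length $r$ contains $\max(r-k,0)$ exceptional positions. Hence $M\leq kR_k+T$.
\item If $R_k=0<R_l$, let $s$ be the total sum and let $s_t$ be the sum over $W_t$. By (C), every $W_t$ has the sign of the whole circle, so $\sum_t|s_t|=k|s|$. We have $s\neq0$, since otherwise all window sums would vanish and $R_l$ would be 0. If $W_t^c$ has the opposite sign, then $|s_t|\geq|s|$. Hence $M\leq k\leq lR_l$.
\end{itemize}
Now $\E M=N(F_k+F_l-2F_kF_l)$, $\E[kR_k]=ND_k$, and $\E[lR_l]=ND_l$. Also $\E T=N\beta$, where $\beta$ is the probability that position 1 is exceptional. Taking expectations in \eqref{eq:count} and rearranging gives
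\begin{equation}\label{eq:beta}
(F_k-F_l)^2\leq\delta_k+\delta_l+\beta .
\end{equation}

\emph{Step 2: bounding $\beta$.} Let $A=\{1,\dots,k\}$, $B=\{k+1,\dots,2k\}$, and $C=\{2k+1,\dots,N\}$. Let $\mathcal G$ be the event that all $k$-windows of the list $(1,\dots,2k)$ have the same sign and all its $l$-windows have the opposite sign. Because $l\leq2k$, we may apply Lemma \ref{lem:johnson} with $j=k$, $U=A$, $V=B$, and $H=(1,\dots,l)$. This gives
\begin{equation}\label{eq:G1}
\Pr(\mathcal G)\leq2\delta_k .
\end{equation}

Conditionally on $\xi_1,\dots,\xi_{2k}$, let $\tau_A$ be the probability that $A\cup C$ and $A$ have different signs, and let $\tau_B$ be the probability that $B\cup C$ and $B$ have different signs. Both $A\cup C$ and $B\cup C$ are $l$-windows of the circle. So if position 1 is exceptional, then $\mathcal G$ and both of these events occur. By the Cauchy--Schwarz inequality,
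\begin{equation}\label{eq:CS}
\beta\leq\E\big[\mathbf 1_{\mathcal G}\min(\tau_A,\tau_B)\big]\leq\sqrt{\Pr(\mathcal G)\;\E[\mathbf 1_{\mathcal G}\,\tau_A\tau_B]} .
\end{equation}

Let $C'$ be a set of $l-k$ new indices. Then $\E[\mathbf 1_{\mathcal G}\tau_A\tau_B]$ is the probability that $\mathcal G$ occurs and that both $A\cup C$ and $B\cup C'$ have the sign opposite to the common sign of $A$ and $B$. On this event, the sets $A\cup C$ and $B\cup C'$ and all $l$-windows of the list $(1,\dots,2k)$ have one sign. By (U), the whole list has the other sign. Lemma \ref{lem:johnson} with $j=l$, $U=A\cup C$, $V=B\cup C'$, and $H=(1,\dots,2k)$ therefore gives
\begin{equation}\label{eq:G2}
\E[\mathbf 1_{\mathcal G}\,\tau_A\tau_B]\leq2\delta_l .
\end{equation}
By \eqref{eq:G1}--\eqref{eq:G2}, $\beta\leq2\sqrt{\delta_k\delta_l}$, with strict inequality if $\delta_k,\delta_l>0$. Substituting into \eqref{eq:beta} proves the lemma.
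\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Lemma \ref{lem:pair}, the intervals $[F_k-\sqrt{\delta_k},\,F_k+\sqrt{\delta_k}]$, for $k$ in the support of $\theta$, intersect pairwise. They therefore have a common point $c$. Consequently,
\begin{align*}
\sum_k\theta(k)D_k-w(1-w)&=\sum_k\theta(k)\big[\delta_k-(F_k-w)^2\big]\\
&=\sum_k\theta(k)\big[\delta_k-(F_k-c)^2\big]+(w-c)^2\geq0 .
\end{align*}
Suppose that equality holds although $0<w<1$ and $\theta\not\equiv1$. Then $c=w$, and $\delta_k=(F_k-w)^2$ throughout the support. Since $0<w<1$, we have $0<\Pr(\xi_1\geq0)<1$. By Part 1 of Lemma \ref{lem:johnson}, some $F_k$ in the mixture differs from $w$, and so another one, $F_l$, lies strictly on the other side of $w$. Then $\delta_k,\delta_l>0$ and $|F_k-F_l|=\sqrt{\delta_k}+\sqrt{\delta_l}$, which contradicts Lemma \ref{lem:pair}.
\end{proof}

\subsection{Proof of Part 2 of Theorems 1 and 1$'$ (Wide Supports)}\label{app:wide}
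We treat the two theorems together.
\begin{itemize}
\item For Theorem 1, let $k$ and $l$ be the smallest and largest elements of $S\setminus\{1\}$, and let $g(p)=p$.
\item For Theorem 1$'$, assume without loss of generality that $S_1$ is wide, and let $k=\min S_1$ and $l=\max S_1$. Take any $\theta_2$ with support $S_2$ and any $u_2>\max S_2$. Let $g=w_2$, so that $g(p)=\sum_n\theta_2(n)\big(1-(1-p)^n\big)$.
\end{itemize}
Since $l>2k$, we can choose the payoff of the wide population so that $2/l<q<1/k$. Then $m_k=1$ and $m_l\geq3$. The polynomials $\varphi=F_k\circ g$ and $\psi=F_l\circ g$ satisfy
\[
\varphi(p)=c_1p-c_2p^2+O(p^3),\qquad\psi(p)=O(p^3),
\]
with $c_1>1$ and $c_2>0$. These two inequalities follow from $k\geq2$ in the first case and from $\theta_2\not\equiv1$ in the second.

For small $p^*>0$, give sample size $k$ the weight
\[
\alpha=\frac{p^*-\psi(p^*)}{\varphi(p^*)-\psi(p^*)},
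\]
and give $l$ the weight $1-\alpha$. As $p^*\to0$, we have $\alpha\to1/c_1\in(0,1)$. The function $h=\alpha\varphi+(1-\alpha)\psi$ is $w$ in the first case and $w_1\circ w_2$ in the second. It satisfies $h(p^*)=p^*$ and
\[
p^*h'(p^*)-h(p^*)=-\alpha c_2(p^*)^2+O\big((p^*)^3\big).
\]
Hence $h'(p^*)<1$ when $p^*$ is small enough. By the implicit function theorem, an interior fixed point with slope below one persists when the remaining elements of the prescribed support receive sufficiently small positive weights. \qed

\subsection{Proof of Theorem \ref{thm:list} (Small Samples in Symmetric Games)}\label{app:list}

\begin{lem}\label{lem:tail}
Let $1\leq m\leq k$ and $0<p<1$, and let $G(p)=\Pr(X(k,p)\geq m)$.
\begin{enumerate}
\item If $m\geq3$ and $p\leq m/k$, then $pG'(p)>G(p)$.
\item If $d:=k-m\geq2$ and $t:=m(1-p)/p\geq\max(d,\lambda^*)$, then $(1-p)G'(p)>G(p)$.
\end{enumerate}
\end{lem}

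\begin{proof}
Write $P_i=\Pr(X(k,p)=i)$. Then $pG'=mP_m$ and $(1-p)G'=tP_m$, and $P_{i+1}/P_i=\frac{k-i}{i+1}\cdot\frac p{1-p}$.

In Part 1, $(k-m)p\leq m(1-p)$, so $P_{i+1}/P_i\leq m/(i+1)$ for $m\leq i<k$. Thus
\[
\frac G{P_m}\leq1+\frac m{m+1}\sum_{s\geq0}\Big(\frac m{m+2}\Big)^s=1+\frac{m(m+2)}{2(m+1)}<1+\frac{m+1}2\leq m .
\]

In Part 2, $P_{m+s+1}/P_{m+s}<(d-s)/t$ for $0\leq s<d$. If $d=2$, then $G/P_m<1+2/t+2/t^2\leq t$, because $t\geq\lambda^*$. If $d\geq3$, then $t\geq d$ gives
\[
\frac G{P_m}<2+\frac{d-1}d\sum_{s\geq0}\Big(\frac{d-2}d\Big)^s=2+\frac{d-1}2\leq d\leq t.\qedhere
\]
\end{proof}

We also need the case $m_k=2$, that is, $u+1<k\leq2(u+1)$. Here $k\geq3$, and the ratio
\begin{equation}\label{eq:ratio}
\frac{F_k(p)}{pF_k'(p)}=\frac1{k(k-1)}\sum_{i=2}^k\binom ki\Big(\frac p{1-p}\Big)^{i-2}
\end{equation}
is strictly increasing in $p$. Since $q/(1-q)=1/u$, it exceeds one at $p=q$ exactly when \eqref{eq:window} holds.

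\paragraph{Part 1.}
Let $k\geq2$ lie outside $K(u)$, so that $m_k\geq2$ and $k\geq3$. For $0<p<q$ we have $pF_k'>F_k$. This follows from \eqref{eq:ratio} if $m_k=2$, and from Part 1 of Lemma \ref{lem:tail} if $m_k\geq3$.

For $q\leq p<1$ we claim that $(1-p)F_k'>1-F_k$. Put $y=1-p$ and $n=k+1-m_k$. Then $1-F_k(p)=\Pr(X(k,y)\geq n)$ and $n>k(1-q)\geq\max(ky,k/2)$. If $k\geq4$, then $n\geq3$ and Part 1 of Lemma \ref{lem:tail} proves the claim. If $k=3$, then $m_k=2$, $y<2/3$, and $1-F_k=3y^2-2y^3$. In this case the claim reduces to $y<3/4$.

For $k=1$ both relations hold with equality. Since $\theta\not\equiv1$, averaging gives $pw'>w$ on $(0,q)$ and $(1-p)w'>1-w$ on $[q,1)$. Hence $w'>1$ at every interior stationary state.

\paragraph{Part 2.}
Let $k\in K(u)$. There is a $p^*\in(0,q)$ such that $pF_k'(p)<F_k(p)$ on $[p^*,1)$. This follows from strict concavity if $m_k=1$, and from \eqref{eq:ratio} if $m_k=2$. Thus $F_k(p)/p$ decreases strictly to 1 on $[p^*,1]$, and so $F_k(p^*)>p^*$.

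As $l\to\infty$, $F_l(p^*)$ tends to zero exponentially fast, and so does $F_l'(p^*)\leq lF_l(p^*)/p^*$. For large $l$ there is therefore an $\alpha\in(0,1)$ such that $p^*$ is a fixed point of $w=\alpha F_k+(1-\alpha)F_l$. Moreover, $\alpha\to p^*/F_k(p^*)$ and $w'(p^*)\to p^*F_k'(p^*)/F_k(p^*)<1$. \qed

\subsection{Proof of Theorem 2$'$ (Small Samples in General Games)}\label{app:lambda}

\paragraph{Part 1.}
Let $\rho(p)=\min(p,1-p)$. Fix a population and one of its sample sizes $k$, and drop the population index. The assumption says that $kq\geq\lambda^*$ and $k(1-q)\geq\lambda^*$. Since $m_k-1\leq kq\leq m_k$, we have $m_k\geq3$ and $2\leq k-m_k\leq k(1-q)$. For $0<p\leq q$ we also have $p\leq m_k/k$ and $m_k(1-p)/p\geq k(1-q)$. Both parts of Lemma \ref{lem:tail} apply, so $\rho F_k'>F_k$ on $(0,q]$.

The same argument, with $1-p$, $1-q$, and $k+1-m_k$ in place of $p$, $q$, and $m_k$, gives $\rho F_k'>1-F_k$ on $[q,1)$. Averaging over $k$ shows that $\rho(p)w_i'(p)>\rho(w_i(p))$ on $(0,1)$ for each $i$. At an interior stationary state, it follows that
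\[
h'(p_1)=w_1'(p_2)\,w_2'(p_1)>\frac{\rho(p_1)}{\rho(p_2)}\cdot\frac{\rho(p_2)}{\rho(p_1)}=1,
\]
and Fact \ref{fact:stab} applies.

\paragraph{Part 2.}
Increasing $\lambda$ if necessary, assume that it is irrational and lies in $(2,\lambda^*)$. Fix $\mu\in(\lambda,\lambda^*)$. For a large integer $k$, let $u_1=k/\lambda-1$, $u_2=1/u_1$, and $y=\mu/k$. Then $k=\lambda(1+r_i)$ for both $i$, and $y>q_1=\lambda/k$. In population 1 we have $m_k=3$. As $k\to\infty$, the Poisson limit gives
\[
1-F_k(y)\to e^{-\mu}\Big(1+\mu+\frac{\mu^2}2\Big),\qquad
\frac{yF_k'(y)}{1-F_k(y)}\to\frac{\mu^3}{\mu^2+2\mu+2}<1 .
\]
Fix $k$ so large that $1-F_k(y)>y$, the second ratio is below one, and $(1-y)^2>1-\epsilon$.

In both populations, give weight $\alpha$ to $k$ and weight $1-\alpha$ to a large $l$. As $l\to\infty$, both $1-F_l(y)$ and $F_l'(y)$ tend to zero. For large $l$ we can therefore choose $\alpha\in(0,1)$ such that $1-w_1(y)=y$. Then $\alpha\to y/(1-F_k(y))$, and so $w_1'(y)<1$ for large $l$.

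No ties occur, because $q_1$ is irrational and $q_2=1-q_1$. Hence $w_2(p)=1-w_1(1-p)$. The state $(1-y,y)$ is thus stationary, and $h'(1-y)=w_1'(y)^2<1$. It is asymptotically stable, and its miscoordination probability is $(1-y)^2+y^2>1-\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:many} (Concave Supermodular Games)}\label{app:many}
Describe a state by $x=(x_{ia})$, where $x_{ia}$ is the share of population $i$ that plays at least $a$, for $1\leq a\leq M_i$. Inequalities between vectors are coordinatewise. By concavity, the highest best response to the profiles $\mathbf b^1,\dots,\mathbf b^k$ is at least $a$ exactly when $\sum_t\Delta_{ia}(\mathbf b^t)\geq0$. The dynamics are therefore $\dot x=w(x)-x$, where
\[
w_{ia}(x)=\sum_k\theta_i(k)\Pr\Big(\sum_{t=1}^k\Delta_{ia}(\mathbf b^t)\geq0\Big).
\]
The map $w$ is polynomial. By supermodularity, it preserves the order on states.

Let $x$ be stationary and not pure, and set $v_{ia}=x_{ia}(1-x_{ia})$, so that $v\geq0$ and $v\neq0$. For $\epsilon\in[0,1]$ the point $x+\epsilon v$ is a state, since $s\mapsto s+\epsilon s(1-s)$ is a nondecreasing map of $[0,1]$ onto itself.

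Fix $i$, $a$, and $k$. Let $\xi_t=\Delta_{ia}(\mathbf b^t)$, and let $I$ be the indicator of $\xi_1+\dots+\xi_k\geq0$. Consider one sampled action, drawn from population $j$, and condition on all the other sampled actions. Then $I$ is either constant or the indicator that this action is at least some $c$. Its conditional variance is 0 in the first case and $v_{jc}$ in the second. In both cases this equals the derivative of its conditional expectation in the direction $v$. By the product rule,
\begin{align*}
\frac{d}{d\epsilon}\,\E_{x+\epsilon v}[I]\,\Big|_{\epsilon=0}
&=\sum_{\text{sampled actions}}\E\big[\Var(I\mid\text{all other actions})\big]\\
&\geq\sum_{t=1}^k\E\big[\Var(I\mid\mathbf b^s,\ s\neq t)\big]=D_k .
\end{align*}
Here we used the Efron--Stein inequality: the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others (Steele, 1986). It is applied to the actions within the profile $\mathbf b^t$, conditionally on the other profiles.

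Since $w_{ia}(x)=x_{ia}$, Proposition \ref{prop:main} shows that the derivative of $w_{ia}$ in the direction $v$ strictly exceeds $v_{ia}$ whenever $v_{ia}>0$. Hence there are $\eta>0$ and $\bar\epsilon\in(0,1)$ such that
\[
w(x+\epsilon v)\geq x+(1+\eta)\epsilon v\qquad\text{for }0\leq\epsilon\leq\bar\epsilon .
\]
In the coordinates with $v_{ia}=0$, this holds because $w$ preserves order.

Fix any $\epsilon\in(0,\bar\epsilon)$. Let $y(t)=x+\epsilon e^{\eta t}v$ on the interval $[0,t^*]$, where $\epsilon e^{\eta t^*}=\bar\epsilon$. Then $\dot y\leq w(y)-y$. The operator
\[
(\Phi z)(t)=e^{-t}y(0)+\int_0^te^{s-t}\,w(z(s))\,ds
\]
maps continuous paths of states to continuous paths of states, preserves order, and satisfies $\Phi y\geq y$. The Picard iterates $\Phi^ny$ therefore increase to the trajectory that starts at $x+\epsilon v$. At time $t^*$, this trajectory is at least $x+\bar\epsilon v$. Since $\epsilon$ can be arbitrarily small, $x$ is unstable. \qed

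\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Arigapudi, S., Y. Heller, and A. Schreiber (2022). Sampling dynamics and stable mixing in hawk--dove games. arXiv:2107.08423.

Arigapudi, S., Y. Heller, and A. Schreiber (2025). Heterogeneous noise and stable miscoordination. \emph{American Economic Journal: Microeconomics}. arXiv:2305.10301.

Birnbaum, Z. W., J. D. Esary, and S. C. Saunders (1961). Multi-component systems and structures and their reliability. \emph{Technometrics} 3.

Brouwer, A. E., A. M. Cohen, and A. Neumaier (1989). \emph{Distance-Regular Graphs}. Springer.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9.

Kaniovski, Y. M. and H. P. Young (1995). Learning dynamics in games with stochastic perturbations. \emph{Games and Economic Behavior} 11.

Katona, G. O. H. (1972). A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{Journal of Combinatorial Theory, Series B} 13.

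Moore, E. F. and C. E. Shannon (1956). Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute} 262.

Osawa, M. (2026). Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

Osborne, M. J. and A. Rubinstein (2003). Sampling equilibrium, with an application to strategic voting. \emph{Games and Economic Behavior} 45.

Oyama, D., W. H. Sandholm, and O. Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics} 10.

Sandholm, W. H. (2001). Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory} 30.

Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics} 14.

Van Huyck, J. B., R. C. Battalio, and R. O. Beil (1990). Tacit coordination games, strategic uncertainty, and coordination failure. \emph{American Economic Review} 80.

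\endgroup
\end{document}
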